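# Coherence Functions at Low Temperature: A Curse of Dimensionality for Every Data-Independent Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coherence functions are smooth losses, indexed by a temperature $\rho$, which become the hinge loss at $\rho=0$. We ask how fast the resulting kernel classifiers can converge when the kernel is chosen as well as possible. The inputs have an arbitrary distribution on the unit ball of $\mathbb R^d$, $d\ge2$, and the class probability is affine with values in $[1/4,3/4]$, so the minimax excess misclassification risk is of order $n^{-1/2}$. The classifier has a free offset and a squared-norm penalty. Its kernel and regularization parameter may depend on $n$, but not on the sample. We prove that the best worst-case rate of the support vector machine, over all kernels, is exactly $n^{-1/(d+1)}$. The same holds at all temperatures $\rho\le d/\log n$, whereas each fixed $\rho\in(0,1]$ allows the rate $n^{-1/2}$ up to logarithms. For $d\ge4$ and $\rho=\tau/\log n$, the exponent improves on $1/(d+1)$ if and only if $\tau>d+1$.

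## 1 Introduction

A large-margin classifier is specified by a surrogate loss and a kernel. The support vector machine (SVM) uses the hinge loss, whose population minimizer is the Bayes rule. Smooth losses estimate the whole conditional class probability. It is tempting to conclude that the hinge loss, given a suitable kernel, is at least as good when only the labels matter.

Zhang, Dai and Jordan (2012) provided a setting in which to test this view. Their *coherence functions* connect the logit loss to the hinge loss through a temperature $\rho$, and they call the associated classifiers *$\mathcal C$-learning*. They proved universal consistency at each fixed temperature. They also showed that an excess surrogate risk $\Delta$ gives an excess misclassification risk of at most $\sqrt{2\Delta/\rho}$. Mahdavi, Zhang and Jin (2014) computed the calibration function of the same loss and found that this conversion improves as $\rho\to0$. Neither result suggests that cooling should cost more than a power of $1/\rho$.

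Other results also favor the hinge loss. It is optimal among convex losses, up to a factor of two, for guarantees in terms of margin error (Ben-David et al., 2012). Fast rates for SVMs are known under conditions on the distribution near the decision boundary (Steinwart and Scovel, 2007; Blanchard et al., 2008; Cabannes and Vigogna, 2023).

In this paper we show that the worst-case cost of cooling is exponential in $d/\rho$, and that no kernel avoids it. Affine class probabilities already exhibit the effect. Empirical error minimization over halfspaces solves these problems at the rate $n^{-1/2}$, and $\mathcal C$-learning at a fixed temperature comes within logarithms of this. The SVM cannot beat $n^{-1/(d+1)}$ with any kernel fixed before the sample is seen. We construct a kernel that attains this rate, and for $d\ge4$ we locate the temperature at which the exponent starts to improve.

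These bounds concern the misclassification risk itself. They apply to the classifier with a free offset and a squared-norm penalty, whose regularization parameter is also fixed in advance. The hard distribution is finitely supported and depends on $n$ and on the classifier. Above the critical temperature, a gap remains between our upper and lower bounds.

Section 2 fixes the setting and reviews earlier lower bounds. Section 3 presents our lower bound and its ingredients. Section 4 gives the attainable rates, and Section 5 concludes. The proofs are in the appendices.

## 2 Large-Margin Classifiers

Let $\mathcal X$ be the closed unit ball of $\mathbb R^d$, $d\ge2$. We observe $n\ge3$ independent pairs $(x_i,y_i)$ from a distribution $P$ on $\mathcal X\times\{-1,1\}$. Write $\theta(x)=2\Pr(Y=1\mid X=x)-1$. Let $\mathcal P$ be the set of all $P$ for which $\theta$ is affine and $|\theta|\le1/2$ on $\mathcal X$. The distribution of $X$ is unrestricted.

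A function $f$ predicts $1$ where $f>0$ and $-1$ elsewhere. Its error exceeds the Bayes error by
$$\mathcal E(f)=\mathbb E\big[|\theta(X)|\,I_{[f\text{ and }\theta\text{ predict different labels at }X]}\big].$$
The letters $c,C$ denote positive constants that depend only on $d$ and may change from line to line. We write $a\asymp b$ if $ca\le b\le Ca$.

### 2.1 Coherence Losses

For $0<\rho\le1$ put
$$V_\rho(z)=\rho\log\Big[1+\exp\frac{1-z}{\rho}\Big],\qquad \kappa=e^{-1/\rho}.\tag{1}$$
For $\rho=0$ put $V_0(z)=[1-z]_+$ and $\kappa=0$. The $\mathcal C$-loss of Zhang et al. (2012) is a constant multiple of $V_\rho$, and the constant can be absorbed into the regularization parameter.

The conditional risk at a point where $\theta=t$ is
$$R(t,f)=\tfrac{1+t}2V_\rho(f)+\tfrac{1-t}2V_\rho(-f).$$
For $|t|<1$ it is minimized by $f_*(t)=\operatorname{sign}(t)$ when $\rho=0$. When $\rho>0$, Zhang et al. (2012) showed that the minimizer is
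$$f_*(t)=\rho\log\frac{t+\sqrt{t^2+\kappa^2(1-t^2)}}{\kappa(1-t)}.\tag{2}$$
In both cases $f_*$ is odd and nondecreasing. We write
$$D(t,f)=R(t,f)-R(t,f_*(t)),\qquad \Delta(f)=\mathbb E\,D(\theta(X),f(X)).$$

### 2.2 The Regularized Classifier

Let $K$ be a positive semidefinite kernel on $\mathcal X$ with reproducing kernel Hilbert space $\mathcal H$, and let $\gamma>0$. The classifier is $\hat f=\hat\alpha+\hat h$, where $(\hat\alpha,\hat h)$ solves
$$\min_{\alpha\in\mathbb R,\ h\in\mathcal H}\ \frac1n\sum_{i=1}^nV_\rho\big(y_i(\alpha+h(x_i))\big)+\frac\gamma2\|h\|^2.\tag{3}$$
At $\rho=0$ this is the conventional SVM. A solution exists whenever both labels occur; otherwise we predict the observed label. Our bounds hold for every choice among multiple solutions.

The best worst-case risk at temperature $\rho$ is
$$\mathcal R_n(\rho)=\inf_{K,\gamma}\ \sup_{P\in\mathcal P}\ \mathbb E\,\mathcal E(\hat f),$$
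where $K$ ranges over measurable kernels. Thus $K$ and $\gamma$ may depend on $n$, $d$ and $\rho$. Some restriction on their dependence on the sample is unavoidable, because a kernel built from the labels could encode the output of another classifier.

### 2.3 Earlier Lower Bounds for Kernel Methods

Ben-David, Eiron and Simon (2002) and Kamath, Montasser and Srebro (2020) proved limitations of all kernels by bounding the dimension or norm needed to represent a class of targets. That obstruction is absent here, since the linear kernel represents every Bayes rule in $\mathcal P$.

The closest work is that of Daniely, Linial and Shalev-Shwartz (2014). They bounded the approximation ratio of any efficient kernel learner for agnostic learning of halfspaces with a margin in high dimension. Their bound applies equally to all convex surrogates, and their learners are required to nearly minimize the population surrogate risk. We borrow three ideas from them. The feature vectors either allow interpolation or lie near a subspace of low dimension. A one-dimensional example can be placed along a random direction. A component of small mass can control the classifier elsewhere.

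Our result differs in that it gives the exact rate in each fixed dimension and separates the hinge loss from its own smoothings.

## 3 Lower Bounds for Coherence Functions

### 3.1 Properties

The minimizer $f_*$ is nearly linear on $[-\kappa,\kappa]$ and grows only logarithmically outside this interval. At resolutions coarser than $\kappa$, it therefore behaves like a jump. The following proposition collects the estimates we need.

**Proposition 1.** *Let $0\le\rho\le1$ and $|t|,|t'|\le7/8$.*

*(i) We have $|f_*(t)|\le C$. If $\rho>0$, then $|f_*(t)|\asymp\rho\log(1+|t|/\kappa)$. Moreover, $f_*$ is then analytic in the complex disc of radius $c(\kappa+|t|)$ about $t$, and $|f_*'|\le C\rho/(\kappa+|t|)$ there.*

*(ii) For $0<s\le7/8$ we have $|f_*(t)|\le C(1+|t|/s)f_*(s)$. If also $s\ge\kappa$, then $f_*(s)\ge c\max\{\rho,\,1/\log(e/s)\}$.*

*(iii) We have $D(t,0)\le tf_*(t)$. If $tf\le0$, then $D(t,f)\ge c\,tf_*(t)$.*

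*(iv) If $0<\beta\le1/8$ and $J=f_*(\beta)$, then $D(t,J)\le C$ and*
$$D(t,J)\le2J[-t]_++C\rho(\beta+t^2/\beta).$$

*(v) If $(t'-t)(f-g)\ge0$, then $R(t,f)-R(t,g)\ge\frac12|t'-t|\,|f-g|-D(t',g)$.*

Splitting according to whether $|\theta(X)|\le s$ and using (iii), we obtain
$$\mathcal E(f)\le s+C\,\Delta(f)/f_*(s),\qquad 0<s\le1/2.\tag{4}$$

### 3.2 The Main Result

**Theorem 2.** *Let $0\le\rho\le1$. Let $K$ be any positive semidefinite kernel and let $\gamma>0$, both fixed independently of the sample.*

*(i) If $\rho\log n\le d$, there is a finitely supported $P\in\mathcal P$ for which the solution of (3) satisfies*
$$\mathbb E\,\mathcal E(\hat f)\ge c\,n^{-1/(d+1)}.$$

*(ii) If $\rho>0$, there is a finitely supported $P\in\mathcal P$ for which*
$$\mathbb E\,\mathcal E(\hat f)\ge c\rho\,\min\big\{n^{-1/(d+1)},\ e^{(d-1)/(2\rho)}n^{-1/2}\big\}.$$

The kernel need not be bounded, continuous or translation invariant. The bounds pass to every class containing $\mathcal P$, so no smoothness assumption that admits these affine functions can remove them.

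### 3.3 Analysis

Replacing $K$ by $2K/\gamma$, we may assume that the penalty in (3) is $\|h\|^2$. The proof uses three constants, chosen in this order: a large $C_1$, a large integer $A\ge4$, and a small $c_0$. In Propositions 3–6 and their proofs, $c$ and $C$ do not depend on $A$ or $c_0$.

For an integer $k\ge2$, define
$$\begin{gathered}\delta=\sqrt{k/n},\qquad \omega=\max\{\delta,\kappa\},\qquad \sigma^2=C_1k\,f_*(\delta)/\delta,\\ \epsilon=A^4\omega,\qquad \beta=A^5\omega,\qquad m=A^6k,\qquad J=f_*(\beta).\end{gathered}\tag{5}$$
Here $\delta$ is the sampling noise at each of $k$ equally likely inputs. We call $k$ *admissible* if
$$\omega\le1/2\qquad\text{and}\qquad k\,\omega^{d-1}\le c_0f_*(\omega)^2.\tag{6}$$
Since $f_*(\omega)\le C$, a small $c_0$ makes $\omega$ as small as we wish in terms of $A$ and $d$. We may therefore assume that admissibility implies
$$\beta\le1/48,\qquad \epsilon J\le1/4,\qquad m\beta^{d-1}\le J^2\le C.\tag{7}$$

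Fix an admissible $k$ and a finite $\epsilon$-net $\mathcal G\subset\mathcal X$. Every kernel falls into at least one of two cases.

**Proposition 3.** *At least one of the following holds.*

*(a) There are $z_1,\dots,z_k\in\mathcal G$ and functions $g_i=\alpha_i+h_i$ with $g_i(z_j)=I_{[i=j]}$ and $\|h_i\|\le1/\sigma$.*

*(b) There are a space $\mathcal L$ of functions on $\mathcal G$ and a map $r:\mathcal G\to\mathcal H$ with the following properties. The space contains the constants, $\dim\mathcal L\le k$, and $\|r(x)\|\le\sigma$ for all $x$. For each $h\in\mathcal H$, the function $x\mapsto h(x)-\langle h,r(x)\rangle$ belongs to $\mathcal L$.*

In the first case the classifier follows the sampling noise.

**Proposition 4.** *In case (a), let $X$ be uniform on $\{z_1,\dots,z_k\}$ and let $\theta\equiv\delta$. Then $\mathbb E\,\mathcal E(\hat f)\ge c\delta$.*

In the second case there is a hyperplane across which no function of moderate norm can jump. We express this through a linear relation among function values. The relation must involve only $O(k)$ points, so that the sample determines $\theta$ accurately at those points.

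**Proposition 5.** *In case (b), there are an affine $\theta$ with $|\theta|\le1/2$ on $\mathcal X$ and at most $3m$ triples $(x_i,s_i,w_i)\in\mathcal G\times\{-1,1\}\times(0,\infty)$ such that*
$$\Big|\sum_is_iw_i\big(\alpha+h(x_i)\big)\Big|\le\frac{C\sigma}{\sqrt m}\,\|h\|\qquad\text{for all }\alpha\in\mathbb R,\ h\in\mathcal H.\tag{8}$$
*The indices split into sets $I_0,I_1,I_2$, with total weights $W_0,W_1,W_2$, such that*

- *for $i\in I_0$ we have $s_i=1$ and $-4\epsilon\le\theta(x_i)\le-\epsilon$, and $W_0\asymp1$;*
- *for $i\in I_1$ we have $\beta\le\theta(x_i)\le2d\beta$, and $0<W_1\le C$;*
- *$W_2\le CJ/A^3$.*

The signal on $I_1$ is much stronger than that on $I_0$, and it holds the classifier near the constant $J$. Relation (8) then carries this positive value over to $I_0$, where the correct label is negative.

**Proposition 6.** *In case (b), there is a finitely supported $P\in\mathcal P$ under which $\mathcal E(\hat f)\ge\epsilon/16$ with probability at least $1/2$.*

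Thus every admissible $k$ gives the lower bound $c\sqrt{k/n}$. For the SVM, (6) allows $k\asymp n^{(d-1)/(d+1)}$, which yields the rate $n^{-1/(d+1)}$.

## 4 Attainable Rates for $\mathcal C$-Learning

For $0<\omega\le1/2$, consider the radial kernel
$$K_\omega(x,x')=a_d\int_{\mathbb R^d}\frac{\omega^d\cos\langle\xi,x-x'\rangle}{|\omega\xi|^{3/2}+|\omega\xi|^{2d}}\,d\xi,$$
where $a_d$ is chosen so that $K_\omega(x,x)=1$. The integral converges because $d\ge2$. With this kernel, a jump of height one and width $\omega$ across a hyperplane has squared norm $O(\omega^{1-d})$.

**Theorem 7.** *Let $0\le\rho\le1$.*

*(i) If $\rho\log n\le d+1$, then $\mathcal R_n(\rho)\le Cn^{-1/(d+1)}$.*

*(ii) If $\rho\log n\ge d+1$, then $\mathcal R_n(\rho)\le C\big(e^{(d-3)/\rho}/n\big)^{1/4}$.*

*(iii) If $\rho\log n\ge d+3$, then $\mathcal R_n(\rho)\le C\big(e^{d/\rho}(\log n)^{d+3}/n\big)^{1/2}$.*

Parts (i) and (ii) use $K_\omega$ with $\omega=\max\{n^{-1/(d+1)},\kappa\}$. Part (iii) uses a polynomial kernel. Substitution in Theorems 2 and 7 gives the following conclusions.

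**Corollary 8.** *Let $0\le\rho\le1$.*

*(i) If $\rho\log n\le d$, and in particular for the SVM, then $\mathcal R_n(\rho)\asymp n^{-1/(d+1)}$. For $d<\rho\log n\le d+1$ the same holds up to a factor $\log n$.*

*(ii) If $d\ge4$ and $\rho=\tau/\log n$ with $\tau>d+1$, then $\mathcal R_n(\rho)\le Cn^{-a}$, where $a=\frac14\big(1-\frac{d-3}\tau\big)>\frac1{d+1}$.*

*(iii) If $\rho\log n\ge d+3$, then*
$$c\,\rho^2e^{(d-1)/\rho}\ \le\ n\,\mathcal R_n(\rho)^2\ \le\ C\,e^{d/\rho}(\log n)^{d+3}.$$

In particular, the consistency theorem of Zhang et al. (2012) cannot be strengthened to a bound $C\rho^{-b}n^{-a}$, uniform over $\mathcal P$ and $\rho\in(0,1]$, for any $b$ and any $a>1/(d+1)$. Such a bound fails at $\rho=1/\log n$.

## 5 Conclusions

We have determined the best distribution-free rate of the SVM on affine class probabilities, over all kernels and regularization parameters chosen before the sample is seen. The rate is $n^{-1/(d+1)}$, although the problem is parametric. Coherence losses at a fixed temperature avoid this curse of dimensionality, so smoothing the hinge helps classification as well as probability estimation. For $d\ge4$, the gain in the exponent begins exactly at $\rho=(d+1)/\log n$.

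Several questions remain open. We have not determined the exact rate above this temperature. Our lower bound also does not cover cross-validated regularization, classifiers without an offset, or the elastic-net version of $\mathcal C$-learning.

## Appendix A. The Proof of Proposition 1

Parts (i) and (ii) are immediate for $\rho=0$. For $\rho>0$, differentiating (2) gives
$$f_*'(t)=\frac\rho{1-t^2}\big[1+Q(t)^{-1/2}\big],\qquad Q(t)=\kappa^2+(1-\kappa^2)t^2.$$
Since $\kappa\le1/e$, we have $Q(t)\asymp(\kappa+|t|)^2$, and hence $f_*'(t)\asymp\rho/(\kappa+|t|)$. Integration gives the order of $f_*$, which is bounded because $\rho\log(1+1/\kappa)\le2$. If $|z-t|\le c(\kappa+|t|)$, then $|Q(z)-Q(t)|\le Q(t)/2$ and $|1-z^2|\ge c$. This proves (i).

The first claim of (ii) follows from the concavity of $t\mapsto\log(1+t/\kappa)$. For the second, put $y=\log(1+s/\kappa)\ge\log2$. Then $f_*(s)\asymp\rho y$ and $1/\rho\le y+\log(1/s)$, which give both lower bounds.

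For the remaining parts, let $T(f)=\frac12[V_\rho(-f)-V_\rho(f)]$, so that $R(t,f)=R(0,f)-tT(f)$. For $\rho>0$,
$$T'(f)=\frac{1+\kappa\cosh(f/\rho)}{1+\kappa^2+2\kappa\cosh(f/\rho)}\in[\tfrac12,1].$$
For $\rho=0$, $T$ is piecewise linear with slopes $1/2$ and $1$. The concave function $t\mapsto\min_fR(t,f)$ has supergradient $-T(f_*(t))$. Therefore
$$D(t,f_*(s))=\int_s^t\big[T(f_*(u))-T(f_*(s))\big]\,du.\tag{9}$$

Taking $s=0$ gives $\frac14|t|f_*(|t|/2)\le D(t,0)\le tf_*(t)$. By convexity, $D(t,f)\ge D(t,0)$ when $tf\le0$. Together with (ii), this proves (iii).

For (iv), take $s=\beta$. The integrand in (9) has absolute value at most $|f_*(u)-J|$. By (i), this is at most $C$, and also at most
$$2J\,I_{[u<0]}+C\rho\,\big|\log(|u|/\beta)\big|.$$
Now use $\int_0^x|\log v|\,dv\le1+x^2$.

Finally, (v) follows from the identity
$$R(t,f)-R(t,g)=R(t',f)-R(t',g)+(t'-t)\big(T(f)-T(g)\big).\qquad\blacksquare$$

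## Appendix B. The Proof of Proposition 3

Let $\Phi(x)=K(x,\cdot)$. Suppose first that $\Phi(\mathcal G)$ lies within distance $\sigma$ of an affine subspace of dimension at most $k-2$. Write
$$\Phi(x)=a_0+\sum_{j\le k-2}\ell_j(x)a_j+r(x),\qquad\|r(x)\|\le\sigma.$$
Then (b) holds with $\mathcal L$ spanned by $1$ and the $\ell_j$.

Otherwise, choose $z_1,\dots,z_k\in\mathcal G$ to maximize the volume of the simplex with vertices $\Phi(z_i)$. This volume is positive. Let $F_i$ be the affine hull of the vertices other than $\Phi(z_i)$, and let $\nu_i$ be $\Phi(z_i)$ minus its projection on $F_i$. By maximality, every $\Phi(x)$ with $x\in\mathcal G$ is within $\|\nu_i\|$ of $F_i$. Hence $\|\nu_i\|>\sigma$.

The function $h_i=\nu_i/\|\nu_i\|^2$ takes a common value at all $z_j$ with $j\ne i$, and exceeds it by one at $z_i$. Subtracting the common value gives (a). $\blacksquare$

## Appendix C. The Proof of Proposition 4

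We begin with notation that is also used in Appendix E. Suppose that each observation is generated by drawing an index $i$ with probability $p_i$, and then a label with mean $\theta_i\in[-1/2,1/2]$ at a point $x_i$. The points need not be distinct. Let $\hat p_i$ be the sample frequency of index $i$, and let $\hat\theta_i$ be its mean label, or zero if it is not drawn. The empirical risk in (3) equals $\sum_i\hat p_iR(\hat\theta_i,f(x_i))$.

Define the event
$$\Omega=\big\{p_i/2\le\hat p_i\le2p_i\ \text{ and }\ |\hat\theta_i|\le3/4\ \text{ for all }i\big\}.$$
If there are at most $3m$ indices and $np_i\ge\omega^{-1/2}$ for all $i$, the Chernoff and Hoeffding inequalities give
$$\Pr(\Omega^c)\le Cm\exp(-c\,\omega^{-1/2}).\tag{10}$$
By (7), $m\le C\omega^{1-d}$. So this probability can be made arbitrarily small by decreasing $c_0$.

In the present case $x_i=z_i$, $\theta_i=\delta$ and $np_i=\delta^{-2}$, so (10) applies. Condition on a count $n\hat p_i\in[\delta^{-2}/2,\,2\delta^{-2}]$. For small $\delta$, the value $-\delta$ is at most three standard deviations below the mean of $\hat\theta_i$. Since $\Pr(N(0,1)\le-3)>0.0013$, the Berry–Esseen theorem gives, for small $c_0$,
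$$\Pr(\hat\theta_i\le-\delta,\ \Omega)\ge10^{-3}.\tag{11}$$

Let $v_i=f_*(\hat\theta_i)$ on $\Omega$ and $v_i=0$ otherwise. Let $\bar v$ be their average, and put
$$f^\circ=\bar v+\sum_i(v_i-\bar v)g_i,\qquad h^\circ=\sum_i(v_i-\bar v)h_i.$$
Then $f^\circ(z_i)=v_i$, and $f^\circ-h^\circ$ is constant. We have $\mathbb E[\hat\theta_1^2I_\Omega]\le3\delta^2$, so Proposition 1(ii) gives $\mathbb Ev_1^2\le Cf_*(\delta)^2$.

The $v_i$ are exchangeable. The second moment matrix of $(v_i-\bar v)_i$ is therefore a multiple of the centering projection, and the multiple is at most $2\mathbb Ev_1^2$. It follows that
$$\mathbb E\|h^\circ\|^2\le2\,\mathbb Ev_1^2\sum_i\|h_i\|^2\le\frac{Ckf_*(\delta)^2}{\sigma^2}=\frac C{C_1}\,\delta f_*(\delta).$$

On $\Omega$, comparing $\hat f$ with $f^\circ$ in (3) gives
$$\sum_i\hat p_iD(\hat\theta_i,\hat f(z_i))\le\|h^\circ\|^2.$$
By Proposition 1(iii), each index with $\hat\theta_i\le-\delta$ and $\hat f(z_i)\ge0$ contributes at least $c\delta f_*(\delta)/k$. Hence
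$$\frac1k\sum_i\Pr\big(\hat\theta_i\le-\delta,\ \hat f(z_i)\ge0,\ \Omega\big)\le C/C_1,$$
with $C$ independent of $C_1$. Fix $C_1$ so that the right side is at most $10^{-4}$. By (11), the expected fraction of points with $\hat f(z_i)<0$ is at least $9\cdot10^{-4}$. Each such point contributes $\delta/k$ to $\mathcal E(\hat f)$. $\blacksquare$

## Appendix D. The Proof of Proposition 5

We need to thin a measure while preserving some linear statistics exactly and a Hilbert-valued statistic approximately. The next lemma combines the conclusion of Maurey's lemma (Pisier, 1981) with rounding under linear constraints, in the spirit of Beck and Fiala (1981).

**Lemma 9.** *Let finitely many weights $w_i\ge0$ have sum $W>0$. Let $a_i\in\mathbb R^q$ and $r_i\in\mathcal H$, with $\|r_i\|\le\sigma$ and $\sigma>0$. For every integer $m\ge1$ there are weights $w_i'\ge0$, at most $m+2q+2$ of them nonzero, such that*
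$$\sum_iw_i'a_i=\sum_iw_ia_i,\qquad\Big\|\sum_i(w_i'-w_i)r_i\Big\|\le W\sigma\sqrt{2/m}.$$

*Proof.* After splitting indices into copies, we may assume that $b_i=mw_i/W\le1$. Minimize
$$F(u)=\Big\|\sum_i(u_i-b_i)r_i\Big\|^2+2\sigma^2\sum_iu_i(1-u_i)$$
over all $u$ with $0\le u_i\le1$, $\sum u_i=m$ and $\sum u_ia_i=\sum b_ia_i$. A minimizer $u$ satisfies $F(u)\le F(b)\le2\sigma^2m$. So $w'=Wu/m$ has both displayed properties.

Let $S=\{i:0<u_i<1\}$. The directions $y\in\mathbb R^S$ that preserve the equality constraints form a space of dimension at least $|S|-q-1$. The second-order condition for a minimum gives $\|\sum y_ir_i\|^2\ge2\sigma^2|y|^2$ on this space. Summing over an orthonormal basis yields
$$2\sigma^2(|S|-q-1)\le\sum_{i\in S}\|r_i\|^2\le\sigma^2|S|.$$
Thus $|S|\le2q+2$. At most $m$ further coordinates equal one. $\blacksquare$

**A random hyperplane.** Let $v$ be uniform on the unit sphere, and let $b$ be independent and uniform on $[-1/4,1/4]$. Set $\theta(x)=(\langle v,x\rangle-b)/4$. Define the slabs and their alternating sum
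$$\Sigma_j=\{x\in\mathcal X:\ -3\epsilon\le\theta(x)-2j\beta\le-2\epsilon\},\qquad\varphi=\frac1\epsilon\sum_{j=0}^d(-1)^j\binom djI_{\Sigma_j}.$$
We claim that every $e\in L^2(\mathcal X)$, with Lebesgue measure, satisfies
$$\mathbb E_{v,b}\langle\varphi,e\rangle^2\le C\beta^{d-1}\|e\|_2^2.\tag{12}$$
This is a form of the classical smoothing property of the Radon transform (Natterer, 1986).

To verify it, extend $e$ by zero, and let $\tilde e$ be its Fourier transform. As a function of $b\in\mathbb R$, the quantity $\langle\varphi,e\rangle$ has a Fourier transform of modulus at most
$$4\,|1-\exp(8\mathrm i\beta\zeta)|^d\,|\tilde e(\zeta v)|.$$
Also, $|1-\exp(\mathrm is)|^{2d}\le2^{d+1}|s|^{d-1}$. By Plancherel's theorem, the left side of (12) is therefore at most
$$C\beta^{d-1}\,\mathbb E_v\int_{\mathbb R}|\zeta|^{d-1}|\tilde e(\zeta v)|^2\,d\zeta.$$
Polar coordinates and a second use of Plancherel's theorem give (12).

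**Removing $\mathcal L$.** Let $\pi:\mathcal X\to\mathcal G$ be a measurable nearest-point map. Let $\Pi$ be the orthogonal projection of $L^2(\mathcal X)$ on $\{\ell\circ\pi:\ell\in\mathcal L\}$. Applying (12) to an orthonormal basis of this space gives
$$\mathbb E\|\Pi\varphi\|_2^2\le Ck\beta^{d-1}.$$
Let $e_1,e_2,\dots$ be the coordinates of $r\circ\pi$ in an orthonormal basis of the span of its values. Then $\sum_l\|e_l\|_2^2\le C\sigma^2$, and (12) gives
$$\mathbb E\Big\|\int(\varphi-\Pi\varphi)\,(r\circ\pi)\,dx\Big\|^2=\sum_l\mathbb E\langle\varphi,e_l-\Pi e_l\rangle^2\le C\sigma^2\beta^{d-1}.$$
By Markov's inequality and (7), we can fix $(v,b)$ so that
$$\|\Pi\varphi\|_1\le CJ/A^3,\qquad\Big\|\int(\varphi-\Pi\varphi)\,(r\circ\pi)\,dx\Big\|\le C\sigma/\sqrt m.$$

Split $\varphi-\Pi\varphi$ into three parts: the term $j=0$ of $\varphi$, the remaining terms of $\varphi$, and $-\Pi\varphi$. Push the three corresponding signed measures forward by $\pi$. List their atoms, with signs and weights, as $(x_i,s_i,w_i)$ for $i$ in $I_0$, $I_1$ and $I_2$, respectively. By construction,
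$$\sum_is_iw_i\ell(x_i)=0\quad(\ell\in\mathcal L),\qquad\Big\|\sum_is_iw_ir(x_i)\Big\|\le C\sigma/\sqrt m.\tag{13}$$

The map $\pi$ changes $\theta$ by at most $\epsilon/4$, and $\beta\ge4\epsilon$. This gives the stated ranges of $\theta(x_i)$. Each slab has width $4\epsilon$, and $|\langle v,x\rangle|\le1/2$ on $\Sigma_0$. Hence $W_0\asymp1$, $W_1\le C$ and $W_2\le CJ/A^3$. Taking $\ell=1$ in (13) shows that $W_1\ge W_0-W_2>0$ for large $A$.

**Thinning.** Apply Lemma 9 with $r_i=s_ir(x_i)$. Let $a_i$ consist of the values $s_i\ell(x_i)$, for $\ell$ in a basis of $\mathcal L$, and the three indicators of $I_0,I_1,I_2$. At most $m+2k+8\le3m$ weights remain. The totals $W_j$ are unchanged, and (13) still holds with a larger $C$. Finally, (13) and case (b) imply (8). $\blacksquare$

## Appendix E. The Proof of Proposition 6

Take $\theta$ and the triples from Proposition 5. Put $\mu_2=\epsilon J$, or $\mu_2=0$ if $I_2$ is empty. Put $\mu_0=\mu_1=(1-\mu_2)/2\ge1/4$. Draw the index $i\in I_j$ with probability
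$$p_i=\frac{\mu_j}2\Big(\frac{w_i}{W_j}+\frac1{|I_j|}\Big),$$
and give the point $x_i$ a label with mean $\theta(x_i)$. This defines $P\in\mathcal P$.

**A good event.** By Proposition 1(ii), $J\ge c/\log(e/\omega)$. For small $c_0$ we therefore have
$$np_i\ge\frac{n\epsilon J}{6m}\ge\frac J{6A^2\omega}\ge\omega^{-1/2},$$
so (10) applies. Let $e_i=\hat\theta_i-\theta(x_i)$. Conditioning on the counts gives
$$\mathbb E\sum_i\hat p_ie_i^2\le3m/n\le3\epsilon^2/A^2.$$
Hence, with probability at least $1/2$, the event $\Omega$ occurs and $\sum_i\hat p_ie_i^2\le\epsilon^2$. We work on this event. There we also have $\sum_i\hat p_i|e_i|\le\epsilon$.

**Comparison with a constant.** Put $u_i=\hat f(x_i)-J$. The constant $J$ has no penalty, so
$$\|\hat h\|^2+\sum_i\hat p_i\big[R(\hat\theta_i,\hat f(x_i))-R(\hat\theta_i,J)\big]\le0.$$
Apply Proposition 1(v) to each term, with $t=\hat\theta_i$, $g=J$ and
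$$t_i'=\hat\theta_i+\begin{cases}\beta I_{[u_i>0]},&i\in I_0,\\ \beta\operatorname{sign}(u_i),&i\in I_1,\\ \frac18\operatorname{sign}(u_i),&i\in I_2.\end{cases}$$
All these values lie in $[-7/8,7/8]$. We obtain
$$\|\hat h\|^2+\frac\beta2\sum_{I_0}\hat p_i[u_i]_++\frac\beta2\sum_{I_1}\hat p_i|u_i|+\frac1{16}\sum_{I_2}\hat p_i|u_i|\ \le\ \sum_i\hat p_iD(t_i',J).\tag{14}$$

For $i\in I_0\cup I_1$ we have $[-t_i']_+\le4\epsilon+|e_i|$ and $|t_i'|\le C\beta+|e_i|$. Also, $\sum_{I_2}\hat p_i\le2\epsilon J$. By Proposition 1(iv), the right side of (14) is at most $C(\epsilon J+\rho\beta)$.

Since $\beta\ge A\kappa$, Proposition 1(i) gives $\rho\le CJ/\log A$; this is trivial for $\rho=0$. The right side of (14) is thus at most $C\beta J/\log A$. Using $\hat p_i\ge\mu_jw_i/(4W_j)$ for $i\in I_j$, we conclude that
$$\|\hat h\|^2\le C\beta J,\qquad\sum_{I_0}w_i[u_i]_++\sum_{I_1}w_i|u_i|\le\frac{CJ}{\log A},\qquad\sum_{I_2}w_i|u_i|\le CAW_2\le\frac{CJ}{A^2}.\tag{15}$$

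**Crossing the hyperplane.** We have $\sigma^2\le CkJ/\omega$. Indeed, if $\omega=\delta$, then $f_*(\delta)\le J$. If $\omega=\kappa$, then $f_*(\delta)/\delta\le C\rho/\kappa\le CJ/\omega$. Applying (8) to $\hat f-J$ now gives
$$\Big|\sum_is_iw_iu_i\Big|\le C\Big(\frac{kJ}{m\omega}\,\beta J\Big)^{1/2}=\frac{CJ}{\sqrt A}.$$
Since $s_i=1$ on $I_0$, this and (15) show that $|\sum_{I_0}w_iu_i|\le CJ/\log A$. Using (15) once more,
$$\sum_{I_0}w_i[-u_i]_+\le CJ/\log A.$$

If $\hat f(x_i)\le0$, then $[-u_i]_+\ge J$. Such indices in $I_0$ therefore have total weight at most $C/\log A$. Fix $A$ so large that this is at most $W_0/2$. The other indices in $I_0$ have total probability at least $\mu_0/4\ge1/16$. At each of them, $\hat f(x_i)>0$ and $\theta(x_i)\le-\epsilon$. Thus $\mathcal E(\hat f)\ge\epsilon/16$. $\blacksquare$

## Appendix F. The Proof of Theorem 2

By Propositions 3, 4 and 6, every admissible $k$ yields a finitely supported $P\in\mathcal P$ with $\mathbb E\,\mathcal E(\hat f)\ge c\sqrt{k/n}$.

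The bound $cn^{-1/2}$ is always available. To see this, let $X$ be constant and let $\theta=\pm1/(4\sqrt n)$. By Pinsker's inequality, the two laws of the sample are within $1/2$ in total variation. Under one of them, any classifier selects the wrong label with probability at least $1/4$.

*Part (i).* Let $k=\lfloor c_1n^{(d-1)/(d+1)}\rfloor$, where $c_1\le1$ is a small constant. For large $n$ we have $k\ge2$ and
$$\kappa\le n^{-1/d}\le n^{-1/(d+1/2)}\le\delta\le n^{-1/(d+1)}\le1/2.$$
Thus $\omega=\delta$ and $k\omega^{d-1}\le c_1$. If $\rho=0$, then $f_*(\omega)=1$. Otherwise Proposition 1(i) gives
$$f_*(\omega)\ge c\rho\log(\omega/\kappa)=c\big(1-\rho\log(1/\omega)\big)\ge c/(2d+1),$$
with $c$ independent of $c_1$. So $k$ is admissible for small $c_1$, and $\sqrt{k/n}\asymp n^{-1/(d+1)}$. The remaining values of $n$ are bounded in terms of $d$, and the bound $cn^{-1/2}$ covers them.

*Part (ii).* Let $\omega_1=\max\{\kappa,n^{-1/(d+1)}\}$. The claimed bound equals $c\rho\,\omega_1^{-(d-1)/2}n^{-1/2}$. Put $k=\lfloor c_1\rho^2\omega_1^{1-d}\rfloor$. If $k<2$, the claim follows from the bound $cn^{-1/2}$.

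If $k\ge2$, then $\omega_1\le1/2$ for small $c_1$. Also $\delta^2\le\omega_1^{1-d}/n\le\omega_1^2$, so $\omega\le\omega_1$. By Proposition 1(ii), for small $c_1$,
$$k\omega^{d-1}\le c_1\rho^2\le c_0f_*(\omega)^2.$$
Hence $k$ is admissible, and the claim follows. $\blacksquare$

## Appendix G. The Proof of Theorem 7

Let $\Omega_0$ be the event that each label has sample frequency at least $1/8$. Hoeffding's inequality gives $\Pr(\Omega_0^c)\le2e^{-n/32}$. All three claimed bounds are at least $cn^{-1/2}$. We may therefore disregard $\Omega_0^c$ and assume that $n$ is large in terms of $d$.

We write $Pg$ and $P_ng$ for population and sample means. The next two lemmas are standard in form, and we include their proofs.

**Lemma 10.** *Suppose that $K(x,x)\le1$, that $B\ge4$, and that $\gamma=1/(B\sqrt n)$. If $f_0\in\mathcal H$ and $\|f_0\|\le B$, then*
$$\mathbb E[\Delta(\hat f)I_{\Omega_0}]\le\Delta(f_0)+CB/\sqrt n.$$

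*Proof.* On $\Omega_0$, suppose that $\hat f(x_i)>4$ at every sample point. The derivative of the empirical risk in $\alpha$ is then at least $\frac1{16}-\frac78e^{-3}>0$, contradicting optimality. By symmetry, we conclude that $|\hat\alpha|\le4+\|\hat h\|$.

Let $Z_j$ be the supremum of $|(P-P_n)V_\rho(yf(x))|$ over $f=\alpha+h$ with $\|h\|\le2^jB$ and $|\alpha|\le2^{j+1}B$. The function $V_\rho-V_\rho(0)$ is 1-Lipschitz and vanishes at zero. With independent random signs $\varepsilon_i$, symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) give
$$\mathbb EZ_j^4\le C\,\mathbb E\sup_f\Big|\frac1n\sum_i\varepsilon_if(x_i)\Big|^4\le C\,16^jB^4/n^2.$$

For the least $j\ge0$ with $\|\hat h\|\le2^jB$, we have $\|\hat h\|^2\ge(4^{j-1}-1)B^2$. Comparing $\hat f$ with $f_0$ in (3) therefore gives, on $\Omega_0$,
$$\Delta(\hat f)\le\Delta(f_0)+\frac B{\sqrt n}+\sum_{j\ge0}\Big[2Z_j-\frac{4^jB}{8\sqrt n}\Big]_+.$$
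Since $[z-a]_+\le z^4/a^3$ for $z\ge0$ and $a>0$, the $j$th term has mean at most $C4^{-j}B/\sqrt n$. $\blacksquare$

The second lemma uses the offset symmetrization of Liang, Rakhlin and Sridharan (2015).

**Lemma 11.** *Suppose that every $g$ in a class satisfies $|g|\le v$ and $Pg^2\le vPg$. Suppose also that, on any $n$ points, the class has a $1/n$-net in the maximum norm of size at most $N$. Then*
$$\mathbb E\sup_g(Pg-2P_ng)\le(14v\log N+8)/n.$$

*Proof.* Put $\tilde g=2g-g^2/(2v)$. Then
$$Pg-2P_ng\le2(P-P_n)g-Pg^2/v=(P-P_n)\tilde g-(P+P_n)g^2/(2v).$$
By symmetrization with an independent sample, the expected supremum is at most
$$\frac2n\,\mathbb E\sup_gS_g,\qquad S_g=\sum_i\Big[\varepsilon_i\tilde g_i-\frac{g_i^2}{2v}\Big],$$
where $g_i$ and $\tilde g_i$ are the values at the $i$th observation. Each summand is 4-Lipschitz in $g_i\in[-v,v]$, so passing to the net changes $S_g$ by at most 4. Since $|\tilde g|\le\frac52|g|$, we have $\mathbb E_\varepsilon\exp(S_g/(7v))\le1$. The expected maximum over the net is thus at most $7v\log N$. $\blacksquare$

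**Parts (i) and (ii).** Let $\omega=\max\{n^{-1/(d+1)},\kappa\}$ and $K=K_\omega$, and put $L=f_*(\omega)$. By Proposition 1(ii), $\rho\le CL$ and $\omega^{1/2}\le CL^2$.

We first choose a profile $g$. In part (ii), take $g=f_*$. In part (i), take $g(t)=f_*(t)\lambda(t/\omega)$, where $\lambda:\mathbb R\to[0,1]$ is smooth, vanishes on $[-1/2,1/2]$, and equals one outside $[-1,1]$. In both cases, Proposition 1(i) and Cauchy's estimates give
$$|g(t)|\le C,\qquad|g^{(j)}(t)|\le CL(\omega+|t|)^{-j}\qquad(1\le j\le d,\ |t|\le3/4).$$
In part (ii), $\Delta(g\circ\theta)=0$. In part (i), convexity and Proposition 1(iii) give $\Delta(g\circ\theta)\le\omega L$.

Next we bound the norm. The kernel is radial, so after a rotation we may write $x=(z,z')\in\mathbb R\times\mathbb R^{d-1}$ and $\theta(x)=a+bz$, where $b\ge0$ and $|a|+b\le1/2$. Choose fixed smooth cutoffs $\chi_1$ on $\mathbb R$ and $\chi_2$ on $\mathbb R^{d-1}$, equal to one on the unit balls and supported in the balls of radius $3/2$. Put
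$$G(z)=g(a+bz)\chi_1(z),\qquad f_0(x)=G(z)\chi_2(z').$$
Then $f_0=g\circ\theta$ on $\mathcal X$. For $1\le j\le d$,
$$|G^{(j)}(z)|\le C+CL\,(\omega+|z+a/b|)^{-j},$$
where the second term is absent if $b=0$. Consequently,
$$\|G'\|_{4/3}^2\le CL^2\omega^{-1/2},\qquad\|G^{(d)}\|_2^2\le CL^2\omega^{1-2d}.$$

Let a tilde now denote the Fourier transform. The Hardy–Littlewood–Sobolev inequality states that $\int_{\mathbb R}|\zeta|^{-1/2}|\tilde u(\zeta)|^2d\zeta\le C\|u\|_{4/3}^2$ (Lieb and Loss, 2001). Taking $u=G'$ gives $\int|\zeta|^{3/2}|\tilde G(\zeta)|^2d\zeta\le CL^2\omega^{-1/2}$. Fourier inversion and the product form of $f_0$ then yield
$$\|f_0\|^2\le C\omega^{-d}\int\big(|\omega\xi|^{3/2}+|\omega\xi|^{2d}\big)|\tilde f_0(\xi)|^2\,d\xi\le CL^2\omega^{1-d}.$$

Apply Lemma 10 with $B=CL\omega^{-(d-1)/2}\ge4$, which does not depend on $P$. In part (i) we get $\mathbb E[\Delta(\hat f)I_{\Omega_0}]\le C\omega L$, and (4) with $s=\omega$ proves the claim.

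In part (ii), $L\asymp\rho$, so $\mathbb E[\Delta(\hat f)I_{\Omega_0}]\le C\rho\,\kappa^{-(d-1)/2}n^{-1/2}$. Take $s=(\kappa^{3-d}/n)^{1/4}$. Then $s\le\kappa$, and hence $f_*(s)\ge c\rho s/\kappa$. Now (4) gives the bound $Cs$.

**Part (iii).** We use Bernstein's theorem: a function analytic and bounded by $M_0$ in the Bernstein ellipse of parameter $\varrho>1$ about an interval is within $2M_0\varrho^{-p}/(\varrho-1)$ of a polynomial of degree $p$ on that interval (Trefethen, 2013, Theorem 8.2). By Proposition 1(i), this applies to $f_*$ on $[-1/2,1/2]$ with $\varrho=1+c\kappa$ and $M_0\le C$. Since $\kappa\ge1/n$, some polynomial $q$ of degree $p=\lceil C\kappa^{-1}\log n\rceil$ is within $1/n$ of $f_*$ there.

Let $K(x,x')=(1+\langle x,x'\rangle)^p$. Its space $\mathcal H$ consists of all polynomials of degree at most $p$, so $\dim\mathcal H\le Cp^d$. By compactness, we can choose $\gamma$ so that $\gamma\|q\circ\theta\|^2\le1/n$ for all $P\in\mathcal P$.

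Let $M=C+\log n$, with $C\ge1$ large enough to bound $|f_*|$ on $[-1/2,1/2]$. Write $\bar f$ for $f$ clipped to $[-M,M]$. Clipping preserves predictions and increases the loss by at most $V_\rho(M)\le1/n$. Define
$$g_f(x,y)=V_\rho(y\bar f(x))-V_\rho\big(yf_*(\theta(x))\big).$$
On $\Omega_0$, comparing $\hat f$ with $q\circ\theta$ in (3) gives $P_ng_{\hat f}\le3/n$.

We check the hypotheses of Lemma 11 for these functions together with zero. Let $|t|\le1/2$ and $|f|\le M$, and put $u=|f-f_*(t)|$. Proposition 1(v), equation (9) and the bound $f_*'\le C/\kappa$ give
$$D(t,f)\ge su/2-Cs^2/\kappa\qquad(0\le s\le1/8).$$
Choosing $s=c\kappa u/M$ gives $D(t,f)\ge c\kappa u^2/M$. Since $V_\rho$ is 1-Lipschitz, we may take $v=CM/\kappa$.

On $n$ points, the values of $\bar f$ are determined to within $1/n$ by the position of $f\in\mathcal H$ relative to $O(Mn^2)$ hyperplanes. Counting the faces of this arrangement gives $\log N\le Cp^d\log n$. Lemma 11 therefore yields
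$$\mathbb E\big[I_{\Omega_0}Pg_{\hat f}\big]\le C\kappa^{-d-1}(\log n)^{d+2}/n.$$

Finally, note that $Pg_f=\Delta(\bar f)$, and take $s=(\kappa^{-d}(\log n)^{d+3}/n)^{1/2}$. Since $\kappa\ge n^{-1/(d+3)}$, we have $s\le\kappa$ for large $n$. Hence $f_*(s)\ge c\rho s/\kappa\ge cs/(\kappa\log n)$. Applying (4) to the clipped classifier gives the bound $Cs$. $\blacksquare$

## References

J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics*, 3, 1981.

S. Ben-David, N. Eiron and H. U. Simon. Limitations of learning via embeddings in Euclidean half spaces. *Journal of Machine Learning Research*, 3, 2002.

S. Ben-David, D. Loker, N. Srebro and K. Sridharan. Minimizing the misclassification error rate using a surrogate convex loss. *ICML*, 2012.

G. Blanchard, O. Bousquet and P. Massart. Statistical performance of support vector machines. *Annals of Statistics*, 36, 2008.

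V. Cabannes and S. Vigogna. A case of exponential convergence rates for SVM. *AISTATS*, 2023.

A. Daniely, N. Linial and S. Shalev-Shwartz. The complexity of learning halfspaces using generalized linear methods. *COLT*, 2014. arXiv:1211.0616.

P. Kamath, O. Montasser and N. Srebro. Approximate is good enough: probabilistic variants of dimensional and margin complexity. *COLT*, 2020.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.

E. H. Lieb and M. Loss. *Analysis*. American Mathematical Society, second edition, 2001.

M. Mahdavi, L. Zhang and R. Jin. Binary excess risk for smooth convex surrogates. arXiv:1402.1792, 2014.

F. Natterer. *The Mathematics of Computerized Tomography*. Teubner and Wiley, 1986.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1981.

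I. Steinwart and C. Scovel. Fast rates for support vector machines using Gaussian kernels. *Annals of Statistics*, 35, 2007.

L. N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.

Z. Zhang, G. Dai and M. I. Jordan. Coherence functions with applications in large-margin classification methods. arXiv:1204.2049, 2012.
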